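# Complexity Analysis of Regular Simplicial Search When Every Vertex Is Reflected in Turn

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplex-type methods for derivative-free optimization move a simplex by reflecting its worst vertex. For the regular simplicial search method (RSSM), Cao, Hu and Wang recently proved a bound of $\mathcal O(n^3/\varepsilon^2)$ function evaluations. We ask whether the worst vertex is the right one to reflect, and show that it is not. We analyze a method with the same two operations, reflection and shrinking, that tries all vertices in turn. If the gradient and the Hessian are Lipschitz continuous and $\varepsilon=\mathcal O(1/n)$, it finds an $\varepsilon$-stationary point in $\mathcal O(n^{3/2}\log n/\varepsilon^2)$ evaluations. Similar bounds hold in the convex and strongly convex cases. In contrast, RSSM needs $\Omega(n^{5/2}/\varepsilon^2)$ evaluations even on convex quadratics. The exponent $3/2$ is optimal among all rules that accept only improving reflections. Without the assumption on the Hessian, the optimal exponent is $5/2$.

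## 1 Introduction

Derivative-free optimization (DFO) concerns the minimization of a function $f:\mathbb R^n\to\mathbb R$ from its values alone [1, 2]. Its cost is measured in function evaluations, and the dependence of this cost on $n$ is a main criterion for comparing methods.

**Directional direct search methods** poll a set of directions around one point. The standard deterministic bound for finding an $\varepsilon$-stationary point is $\mathcal O(n^2/\varepsilon^2)$ [3], and no choice of positive spanning set improves the factor $n^2$ in that bound [4]. Random polling attains $\mathcal O(n/\varepsilon^2)$ [5], as does gradient descent with finite differences.

**Simplex-type methods** maintain $n+1$ points. The methods of Spendley et al. [6] and of Nelder and Mead [7] try to replace the worst of them by its reflection. The RSSM of Cao, Hu and Wang [8] does so with a regular simplex, and shrinks towards the best vertex when the reflection fails. Yet a regular simplex has $n+1$ possible reflections. To our knowledge, the effect of this choice on the complexity has not been studied. Our contributions are as follows.

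- We propose a sweeping method that tries every vertex in turn. For functions with Lipschitz Hessian, the leading term of its evaluation complexity is $\mathcal O(n^{3/2}\log n/\varepsilon^2)$ in the nonconvex case, $\mathcal O(n^{3/2}\log n/\varepsilon)$ in the convex case, and $\mathcal O(n^{3/2}\log n\log(1/\varepsilon))$ in the strongly convex case. Random sweeping orders remove the factor $\log n$, with probability tending to one as $n\to\infty$.
- We show that no rule based on improving reflections and shrinking has a better factor than $n^{3/2}$, even on quadratics and with full knowledge of $f$.
- We show that RSSM needs the factor $n^{5/2}$ on quadratics. If only the gradient is Lipschitz, every such rule needs $n^{5/2}$, and sweeping attains it.

Section 2 gives the intuition and two geometric estimates, and Section 3 states the algorithm. Sections 4 and 5 prove the upper bounds, Section 6 proves the lower bounds, and Section 7 concludes. The appendix contains one error calculation.

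### 1.1 Related Work

In 1962, Spendley et al. [6] already allowed the second-worst vertex to be reflected, in order to avoid undoing a step. In 1977, Price [9] used reflections of randomly chosen points in a heuristic for global optimization. Neither work gives complexity bounds.

In 1979, Yu [10] established convergence for a version of the method in [6]. In 1999, Tseng [11] did so for a family of methods that move several of the worst vertices at once.

Recently, Cao, Wen and Yuan [12] obtained an $\mathcal O(n^3/\varepsilon^2)$ bound for a fixed radius. The closest work to ours is [8], which adds shrinking. We follow it in measuring progress by the vertex values and in accounting for shrinking steps. It also states bounds with a factor $n^2$ for convex functions, which we discuss in Remark 4.

Two of our ingredients have precedents. Coope and Tappenden [13] obtain second-order accurate gradients from pairs of regular simplices. Our logarithm comes from the classical estimate for the triangular part of a matrix [14]. It appears in the same way for Gauss–Seidel and cyclic coordinate methods, where random reordering is known to help [15, 16].

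### 1.2 Notation

Throughout, $n\ge2$, $N=n+1$ and $t=2/n$. We write $\|\cdot\|$ for the Euclidean norm and $s^\pm=\max(\pm s,0)$. For a regular simplex we use:

- $\mathbf x_1,\dots,\mathbf x_N$: the vertices, which keep their labels and are not sorted;
- $\mathbf c$ and $\delta$: the centroid and the radius $\|\mathbf x_i-\mathbf c\|$;
- $\mathbf u_i=(\mathbf x_i-\mathbf c)/\delta$: the unit normal of the facet opposite $\mathbf x_i$;
- $\mathbf x_i^r=-\mathbf x_i+t\sum_{j\ne i}\mathbf x_j$: the reflection of $\mathbf x_i$;
- $\bar d=\frac1N\sum_i f(\mathbf x_i)-f^\star$: the average gap, where $f^\star=\min f$.

The normals satisfy

$$\sum_i\mathbf u_i=0,\qquad \langle\mathbf u_i,\mathbf u_j\rangle=-\frac1n\ \ (i\ne j),\qquad \sum_i\mathbf u_i\mathbf u_i^\top=\frac Nn I. \tag{1}$$

We have $\mathbf x_i^r=\mathbf x_i-(2+t)\delta\mathbf u_i$. Replacing $\mathbf x_i$ by $\mathbf x_i^r$ therefore has the effect

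$$\mathbf c\leftarrow\mathbf c-t\delta\mathbf u_i,\qquad \mathbf u_j\leftarrow\mathbf u_j+t\mathbf u_i\ \ (j\ne i),\qquad \mathbf u_i\leftarrow-\mathbf u_i. \tag{2}$$

Shrinking leaves the normals unchanged.

## 2 Intuition and Preliminaries

### 2.1 Intuition

Let $\mathbf g=\nabla f(\mathbf c)$, and call $z_i=\langle\mathbf g,\mathbf u_i\rangle$ the *slope* of vertex $i$. Reflecting a vertex of positive slope moves the centroid downhill. The complexity depends on two questions:

- Up to what radius can a vertex of positive slope be recognized?
- How much decrease does a simplex of that radius deliver per evaluation?

The largest slope can be as small as $\|\mathbf g\|/n$. If $f$ is $L$-smooth, the vertex values reveal the slopes only up to a curvature error of order $L\delta$. Ranking the vertices is thus reliable only for $\delta\lesssim\|\mathbf g\|/(nL)$. The comparison of a vertex with its own reflection, however, is a central difference, whose curvature error is only $L\delta/n$. Trying the reflections therefore permits a radius about $n$ times larger.

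For the second question, suppose that one vertex points straight downhill. Then one pass through the vertices gains only about $\delta\|\mathbf g\|/n$. But reflections preserve $\sum_i z_i^2$, and each pass transfers part of this sum from the leading vertex to the others. We will prove that the $j$-th pass gains at least of order $j\delta\|\mathbf g\|/n$ for $j\le\lceil\sqrt n\rceil$. Hence about $n^{3/2}$ evaluations gain of order $\delta\|\mathbf g\|$.

### 2.2 Assumptions and Preliminaries

**Assumption 1.** The function $f$ attains its minimum, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** The Hessian $\nabla^2f$ exists and is $M$-Lipschitz in the spectral norm.

Assumption 1 is always in force. It implies

$$\bar d\le f(\mathbf c)-f^\star+L\delta^2/2. \tag{3}$$

The quantity $N\log(1+t)=2N\operatorname{artanh}(1/N)$ decreases in $N$, so $(1+t)^N\le8$. By induction, nonnegative numbers $\alpha_i,\beta_i$ with $1\le i\le N$ then satisfy

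$$\alpha_i\le\beta_i+t\sum_{l<i}\alpha_l\ \text{ for all } i\quad\Longrightarrow\quad\sum_i\alpha_i\le8\sum_i\beta_i. \tag{4}$$

**Lemma 2.1 (Reflection Is a Central Difference).** Define $r_i$ by

$$\frac{f(\mathbf x_i)-f(\mathbf x_i^r)}{(2+t)\delta}=\langle\nabla f(\mathbf c),\mathbf u_i\rangle+r_i .$$

Then $|r_i|\le L\delta/n+L\delta$. Under Assumption 2, $|r_i|\le L\delta/n+M\delta^2/2$.

*Proof.* The two points are $\bar{\mathbf x}\pm s\mathbf u_i$, where $\bar{\mathbf x}=\mathbf c-\delta\mathbf u_i/n$ and $s=(1+1/n)\delta\le3\delta/2$. By Taylor's theorem, the quotient differs from $\langle\nabla f(\bar{\mathbf x}),\mathbf u_i\rangle$ by at most $Ls/2$, and by at most $Ms^2/6$ under Assumption 2. Finally, $\|\nabla f(\bar{\mathbf x})-\nabla f(\mathbf c)\|\le L\delta/n$. ∎

**Lemma 2.2 (Displacement of the Centroid).** Any sequence of at most $N$ reflections, with repeated labels allowed, moves the centroid by at most $8\delta/\sqrt n$.

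*Proof.* Let $\mathbf c^\circ$ be the initial centroid. For the current simplex put $\zeta_j=1/n+\langle\mathbf c^\circ-\mathbf c,\mathbf u_j\rangle/\delta$. By (1) and (2), reflecting vertex $i$ sends $\zeta_i$ to $-\zeta_i$, and $\zeta_j$ to $\zeta_j+t\zeta_i$ for $j\neq i$. Initially $\zeta_j=1/n$, so at the end $|\zeta_j|\le(1+t)^N/n\le8/n$. The mean of the $\zeta_j$ is $1/n$, and hence

$$\frac Nn\frac{\|\mathbf c-\mathbf c^\circ\|^2}{\delta^2}=\sum_j(\zeta_j-1/n)^2\le\sum_j\zeta_j^2\le\frac{64N}{n^2}.\qquad∎$$

## 3 Our Algorithm

Since the simplex needs time to gain speed, we test for sufficient decrease only once every $T=\lceil\sqrt n\rceil$ passes.

> **Algorithm 1: Sweeping Simplicial Search**
>
> **Require:** a regular simplex $\Theta_0$ of radius $\delta_0$, and parameters $\gamma\in(0,1)$, $\eta>0$.
>
> For $k=0,1,2,\dots$, perform the following *epoch*, starting from $\Theta_k$.
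>
> 1. Perform $T$ *sweeps*. A sweep visits each label $i$ once, in any order. It computes $\mathbf x_i^r$ from the current simplex, and replaces $\mathbf x_i$ by $\mathbf x_i^r$ if $f(\mathbf x_i^r)<f(\mathbf x_i)$.
> 2. If the mean of the vertex values has fallen by at least $\eta\delta_k^2$, call the epoch *successful* and set $\delta_{k+1}=\delta_k$.
> 3. Otherwise, choose a best vertex $\mathbf x_b$, replace each $\mathbf x_i$ by $\gamma\mathbf x_i+(1-\gamma)\mathbf x_b$, and set $\delta_{k+1}=\gamma\delta_k$.
> 4. Let $\Theta_{k+1}$ be the resulting simplex.

We write $\mathbf c_k$ and $\bar d^{(k)}$ for the centroid and the average gap of $\Theta_k$.

**Remark 1.** An epoch costs at most $NT+n=\mathcal O(n^{3/2})$ evaluations. The order may change from sweep to sweep. For example, it may be cyclic, or run from the worst vertex to the best.

We treat three settings together through a parameter $\chi\ge1$.

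| Setting | Assumptions | Order of each sweep | $\chi$ |
|---|---|---|---|
| (A) | 1 and 2 | arbitrary | $\log(n+1)$ |
| (B) | 1 and 2 | independent and uniformly random | $1$ |
| (C) | 1 only; read $M=0$ in the bounds below | arbitrary | $n$ |

## 4 Complexity on Nonconvex Smooth Functions

### 4.1 Sweeps on a Linear Function

For a linear function, a reflection is accepted exactly when its slope is positive. The slope vector lies in $Z=\{z\in\mathbb R^N:\sum_i z_i=0\}$. By (2), a sweep in the order $1,\dots,N$ maps it to $\Psi(z)$, where

$$h_i=\Big(z_i+t\sum_{l<i}h_l\Big)^+,\qquad a(z)=t\sum_i h_i,\qquad \Psi(z)_i=z_i-2h_i+t\sum_{l\ne i}h_l. \tag{5}$$

We call $\Psi$, and its analogue for any other order, an *ideal sweep*. All statements below are invariant under relabeling.

**Lemma 4.1 (Properties of an Ideal Sweep).** Let $z,\tilde z\in Z$ and $y=\Psi(z)$. Then:

1. $y\in Z$ and $\|y\|=\|z\|$;
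2. $\|z\|_1\le n\,a(z)\le8\|z\|_1$;
3. $\max_i y_i\le a(z)$ and $\|y\|_1/2\le n\,a(z)\le8\|y\|_1$;
4. $\|\Psi(\tilde z)-\Psi(z)\|_1\le33\|\tilde z-z\|_1$.

*Proof.* A reflection of slope $h$ changes the sum of the entries by $-2h+nth=0$. It changes the sum of their squares by $-2th^2+nt^2h^2=0$. This proves part 1.

Part 2 follows from $z_i^+\le h_i\le z_i^++t\sum_{l<i}h_l$, from (4), and from $\sum_i z_i^+=\|z\|_1/2$.

For part 3, rewrite (5) as

$$y_i=-\Big|z_i+t\sum_{l<i}h_l\Big|+t\sum_{l>i}h_l. \tag{6}$$

Thus $y_i\le a(z)$. At most $n$ entries of $y$ are positive, so $\|y\|_1\le2na(z)$. Also $h_i\le y_i^-+t\sum_{l>i}h_l$, and (4) in reverse order gives $na(z)\le8\|y\|_1$.

For part 4, (4) gives $\|\tilde h-h\|_1\le8\|\tilde z-z\|_1$. By (5), $\|\Psi(\tilde z)-\Psi(z)\|_1\le\|\tilde z-z\|_1+4\|\tilde h-h\|_1$. ∎

Call $y\in Z$ *flat* if $\max_i y_i\le8\|y\|_1/n$. By part 3, every output of an ideal sweep is flat. A flat vector may still have a few large negative entries. We measure the remaining entries by the *clipped energy*

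$$W_\lambda(y)=\sum_i\min(y_i^2,\lambda^2).$$

It is nondecreasing in $\lambda$, and $2\lambda$-Lipschitz in $y$ for the $\ell_1$ norm.

**Lemma 4.2 (Growth of the Clipped Energy).** Let $y$ be flat, $m=\|y\|_1/n$ and $\lambda\ge16m$. Then

$$nm^2/4\le W_\lambda(y)\le\lambda nm, \tag{7}$$

and every ideal sweep satisfies

$$W_\lambda(\Psi(y))\ge W_\lambda(y)+m\sqrt{\big(\|y\|^2-4W_\lambda(y)\big)^+}. \tag{8}$$

*Proof.* There are at most $n$ positive entries. They are at most $\lambda$ and sum to $nm/2$, so the Cauchy–Schwarz inequality gives the lower bound in (7). The upper bound follows from $\min(s^2,\lambda^2)\le\lambda|s|$.

Put $y'=\Psi(y)$ and $a=a(y)$, so that $m\le a\le8m\le\lambda/2$. Since $\|y'\|=\|y\|$,

$$W_\lambda(y')-W_\lambda(y)=\sum_i\Big[(y_i^2-\lambda^2)^+-(y_i'^2-\lambda^2)^+\Big].$$

We check that every summand is nonnegative. All entries satisfy $y_i'\le a\le\lambda$. If $h_i>0$, then (6) gives $y_i'\ge-h_i\ge-(y_i+a)\ge-\lambda$. Hence $|y_i'|>\lambda$ is possible only when $h_i=0$ and $y_i\le y_i'=y_i+a<-\lambda$, and then $|y_i'|\le|y_i|$.

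Let $I=\{i:y_i\le-2\lambda\}$. For $i\in I$ we have $h_i=0$, and the summand equals $2a|y_i|-a^2\ge m|y_i|$. For $i\notin I$ we have $y_i^2\le4\min(y_i^2,\lambda^2)$. Therefore

$$\Big(\sum_{i\in I}|y_i|\Big)^2\ge\sum_{i\in I}y_i^2\ge\|y\|^2-4W_\lambda(y),$$

which proves (8). ∎

The next lemma is the core of the analysis. It shows that the simplex gains speed even when every sweep is perturbed.

**Lemma 4.3 (Gain of Speed).** Let $y^{(1)},\dots,y^{(T)}$ be flat vectors with $1\le\|y^{(j)}\|\le2$. Suppose that there are ideal sweeps $\Psi_2,\dots,\Psi_T$ with

$$\|y^{(j+1)}-\Psi_{j+1}(y^{(j)})\|_1\le\theta:=2^{-14}\qquad(1\le j<T).$$

Then $\|y^{(j)}\|_1\ge2^{-13}j$ for $1\le j\le T$.

*Proof.* Put $m_j=\|y^{(j)}\|_1/n$, $\lambda_j=16\max_{l\le j}m_l$ and $V_j=W_{\lambda_j}(y^{(j)})$. By (8) and the two properties of $W_\lambda$,

$$V_{j+1}\ge V_j+m_j\sqrt{(1-4V_j)^+}-2\lambda_j\theta. \tag{9}$$

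Let $J$ be the first index with $V_J>1/8$, or $J=T+1$ if there is none.

*Phase I: $j<J$.* We prove by induction that

$$V_j\ge n\lambda_j^2/1024. \tag{10}$$

By (7), this holds whenever $\lambda_j=16m_j$, in particular for $j=1$. Assume it for some $j<J$. Then (7) gives

$$m_j\ge\frac{V_j}{n\lambda_j}\ge\max\Big\{\frac{\lambda_j}{1024},\ \frac1{32}\sqrt{\frac{V_j}n}\Big\}. \tag{11}$$

If $j<T$, (9) now yields

$$V_{j+1}\ge V_j+m_j\big(2^{-1/2}-2048\,\theta\big)\ge V_j+m_j/2.$$

Either $\lambda_{j+1}=\lambda_j$ or $\lambda_{j+1}=16m_{j+1}$, and (10) follows for $j+1$ in both cases.

Put $b_j=\sqrt{nV_j}$. We have $b_1\ge\|y^{(1)}\|_1/2\ge1/2$, and we have shown that $b_{j+1}^2\ge b_j^2+b_j/64$. Hence $b_{j+1}\ge b_j+1/256$, and so $b_j\ge j/256$. By (11), $\|y^{(j)}\|_1\ge b_j/32\ge2^{-13}j$.

*Phase II: $j\ge J$.* Every $m_l$ is at most $2\sqrt N/n\le3/\sqrt n$. Thus Lemma 4.2 applies to all the vectors with the fixed level $\lambda=48/\sqrt n\ge\lambda_J$. Since $T\le2\sqrt n$,

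$$W_\lambda(y^{(j)})\ge V_J-2\lambda\theta T\ge\tfrac18-192\,\theta\ge\tfrac1{16}.$$

By (7), $\|y^{(j)}\|_1\ge1/(16\lambda)=\sqrt n/768\ge2^{-13}j$. ∎

### 4.2 Sufficient Condition for a Successful Epoch

Consider a sweep of Algorithm 1, with the labels numbered in the order of their trials. Let $\mathbf g$ be the gradient at the centroid at the start of the sweep, and let $\mathbf w_i$ be the normal of vertex $i$ at the time of its trial. Define $e_i$ by

$$\frac{f(\mathbf x_i)-f(\mathbf x_i^r)}{(2+t)\delta}=\langle\mathbf g,\mathbf w_i\rangle+e_i. \tag{12}$$

We call $\|e\|_1$ the *error of the sweep*. The following estimate is proved in the appendix.

**Lemma 4.4 (Error of a Sweep).** There is an absolute constant $C$ such that, in settings (A) and (C), every sweep satisfies

$$\|e\|_1\le C(\chi L\delta+nM\delta^2). \tag{13}$$

In setting (B), each sweep satisfies (13) with probability at least $1-\exp(-\sqrt n)$, conditionally on the past.

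**Lemma 4.5 (Decrease due to an Epoch).** Suppose that each sweep of epoch $k$ has error at most $E$, and that $\|\nabla f(\mathbf c_k)\|\ge2^{25}(E+L\delta_k)$. Then these sweeps decrease the average gap by at least $2^{-17}\delta_k\|\nabla f(\mathbf c_k)\|$.

*Proof.* Write $\delta=\delta_k$. Let $\mathbf g_j$ and $z^{(j)}$ be the gradient and the slope vector at the start of sweep $j$. Let $\Psi_j$ be the ideal sweep with the same order, and put $y^{(j)}=\Psi_j(z^{(j)})$ and $G=\frac34\|\mathbf g_1\|$.

By Lemma 2.2, $\|\mathbf g_{j+1}-\mathbf g_j\|\le8L\delta/\sqrt n$, so $\|\mathbf g_j-\mathbf g_1\|\le8L\delta$ for $j\le T$. Since $\|y^{(j)}\|=\sqrt{N/n}\,\|\mathbf g_j\|$, we obtain $G\le\|y^{(j)}\|\le2G$.

Fix $j$, and number the labels in the order of sweep $j$. Let $h$ be given by (5) for $z^{(j)}$. Put $s_i=\langle\mathbf g_j,\mathbf w_i\rangle$, and let $\tilde h_i=s_i$ if trial $i$ is accepted and $\tilde h_i=0$ otherwise. By (2),

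$$s_i=z_i^{(j)}+t\sum_{l<i}\tilde h_l .$$

The trial is accepted exactly when $s_i+e_i>0$, so $|\tilde h_i-s_i^+|\le|e_i|$. It follows that $|\tilde h_i-h_i|\le|e_i|+t\sum_{l<i}|\tilde h_l-h_l|$, and (4) gives

$$\|\tilde h-h\|_1\le8E. \tag{14}$$

At the end of the sweep, the slopes with respect to $\mathbf g_j$ are $z_i^{(j)}-2\tilde h_i+t\sum_{l\ne i}\tilde h_l$. By (14), this vector is within $32E$ of $y^{(j)}$ in the $\ell_1$ norm. By (1), replacing $\mathbf g_j$ with $\mathbf g_{j+1}$ changes it by at most $(N/\sqrt n)\|\mathbf g_{j+1}-\mathbf g_j\|\le12L\delta$ in that norm. Lemma 4.1(4) then gives

$$\|y^{(j+1)}-\Psi_{j+1}(y^{(j)})\|_1\le33(32E+12L\delta)\le2^{-14}G.$$

Lemma 4.3 applies to the vectors $y^{(j)}/G$, and yields $\|y^{(j)}\|_1\ge2^{-13}jG$.

By (12), an accepted trial decreases the average gap by $t\delta(s_i+e_i)$. Write $a=t\sum_ih_i$. By (14), sweep $j$ decreases the average gap by at least

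$$t\delta\Big(\sum_ih_i-9E\Big)=\delta\Big(a-\frac{18E}n\Big)\ge\frac{\delta a}2\ge\frac{\delta\|y^{(j)}\|_1}{4n}\ge\frac{2^{-15}j\,\delta G}{n}.$$

Here we used $na\ge\|z^{(j)}\|_1\ge G\ge36E$ and Lemma 4.1(3). Summing over $j$ and using $\sum_{j\le T}j\ge n/2$ completes the proof. ∎

Put $\tilde L=\chi L+\eta$. Lemma 4.5 immediately gives the following.

**Corollary 4.6 (Sufficient Condition for Success).** There is an absolute constant $C_0\ge1$ such that epoch $k$ is successful whenever its sweeps satisfy (13) and

$$\|\nabla f(\mathbf c_k)\|\ge C_0(\tilde L\delta_k+nM\delta_k^2).$$

**Remark 2.** The bounds below are deterministic in settings (A) and (C). In setting (B), a bound of $K$ epochs requires (13) only during the first $\lfloor K\rfloor+1$ epochs. It therefore holds with probability at least $1-(K+1)T\exp(-\sqrt n)$, and the theorems are to be read in this sense. Constants in $\mathcal O(\cdot)$ in these theorems depend only on $\gamma$.

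### 4.3 Worst-Case Complexity (I)

**Theorem 4.7 (Nonconvex Case).** Let

$$\Delta=\bar d^{(0)}+L\delta_0^2,\qquad \bar\delta=\min\Big\{\frac{\varepsilon}{2C_0\tilde L},\ \sqrt{\frac{\varepsilon}{2C_0nM}}\Big\},$$

and suppose that $\delta_0\ge\bar\delta$. Then Algorithm 1 reaches $\|\nabla f(\mathbf c_k)\|\le\varepsilon$ after at most

$$\frac{\Delta}{\eta\gamma^2\bar\delta^2}+\frac{\log(\delta_0/\bar\delta)}{\log(1/\gamma)}+1$$

epochs. For $\eta=\chi L$, the number of evaluations is

$$\mathcal O\Big(\chi n^{3/2}\frac{L\Delta}{\varepsilon^2}+n^{5/2}\frac{M\Delta}{L\varepsilon}+n^{3/2}\log\frac{2\delta_0}{\bar\delta}\Big). \tag{15}$$

*Proof.* Before termination, Corollary 4.6 shows that shrinking occurs only at radii above $\bar\delta$. This bounds the number of unsuccessful epochs by $1+\log(\delta_0/\bar\delta)/\log(1/\gamma)$. It also gives $\delta_k\ge\gamma\bar\delta$, so each successful epoch gains at least $\eta\gamma^2\bar\delta^2$.

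Sweeps never increase the average gap. For shrinking we argue as in [8]. Smoothness gives

$$f(\gamma\mathbf x_i+(1-\gamma)\mathbf x_b)\le f(\mathbf x_i)+\tfrac L2\gamma(1-\gamma)\|\mathbf x_i-\mathbf x_b\|^2,$$

and $\|\mathbf x_i-\mathbf x_b\|^2=2N\delta_k^2/n$ for the $n$ vertices that move. One shrinking step thus increases the average gap by at most $L\gamma(1-\gamma)\delta_k^2$, and all of them together by at most $L\delta_0^2$. Hence the successful epochs gain at most $\Delta$ in total. Remark 1 gives (15). ∎

**Remark 3.** The second term of (15) vanishes for quadratics, and is dominated by the first when $\varepsilon\le L^2/(nM)$. The algorithm needs neither $L$ nor $M$, since the theorem holds for every $\eta>0$. In setting (A), a value of $\eta$ independent of $n$ costs one more factor $\log n$.

## 5 Complexity on Convex and Strongly Convex Smooth Functions

We now stop when $\bar d^{(k)}\le\varepsilon$, where $0<\varepsilon<\bar d^{(0)}$. For convex $f$, shrinking towards a best vertex increases no vertex value. Thus $\bar d^{(k)}$ is nonincreasing, and $f(\mathbf c_k)-f^\star\le\bar d^{(k)}$.

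**Assumption 3.** The function $f$ is convex, and the set $\{\mathbf x:f(\mathbf x)\le f^\star+\bar d^{(0)}\}$ lies within distance $R$ of a minimizer.

**Assumption 4.** The function $f$ is $\mu$-strongly convex.

### 5.1 Radius Lower Bound

Define the nondecreasing functions

$$\rho_{\rm c}(d)=\min\Big\{\frac{d^2}{(2C_0\tilde LR)^2},\ \frac d{L+2C_0nMR}\Big\},\qquad \rho_{\rm sc}(d)=\min\Big\{\frac{\mu d}{(2C_0\tilde L)^2},\ \frac{\sqrt{\mu d/2}}{C_0nM}\Big\}.$$

Let $\rho=\rho_{\rm c}$ under Assumption 3, and $\rho=\rho_{\rm sc}$ under Assumption 4.

**Lemma 5.1 (Radius at a Shrinking Step).** If epoch $k$ is unsuccessful and its sweeps satisfy (13), then $\delta_k^2\ge\rho(\bar d^{(k)})$.

*Proof.* Under Assumption 3, $f(\mathbf c_k)-f^\star\le R\|\nabla f(\mathbf c_k)\|$. Then (3) and Corollary 4.6 give

$$\bar d^{(k)}\le C_0\tilde LR\,\delta_k+(L/2+C_0nMR)\,\delta_k^2.$$

Under Assumption 4, $f(\mathbf c_k)-f^\star\le\|\nabla f(\mathbf c_k)\|^2/(2\mu)$. Since $\mu\le L\le\tilde L$, we obtain

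$$\bar d^{(k)}\le\frac{2C_0^2\tilde L^2}\mu\,\delta_k^2+\frac{C_0^2n^2M^2}\mu\,\delta_k^4.$$

In each case one of the two terms is at least $\bar d^{(k)}/2$. ∎

### 5.2 Worst-Case Complexity (II)

**Theorem 5.2 (Convex and Strongly Convex Cases).** Let $\eta=\chi L$ and $\delta_0^2\ge\rho(\bar d^{(0)})$. Before $\bar d^{(k)}\le\varepsilon$ is reached, the unsuccessful epochs use $\mathcal O\big(n^{3/2}\log(2\delta_0^2/\rho(\varepsilon))\big)$ evaluations. Under Assumption 3, the successful epochs use

$$\mathcal O\Big(\chi n^{3/2}\frac{LR^2}\varepsilon+n^{3/2}\Big(1+\frac{nMR}L\Big)\log\frac{2\bar d^{(0)}}\varepsilon\Big)$$

evaluations. Under Assumption 4, they use

$$\mathcal O\Big(\chi n^{3/2}\frac L\mu\log\frac{2\bar d^{(0)}}\varepsilon+n^{5/2}\frac ML\sqrt{\frac{\bar d^{(0)}}\mu}\Big).$$

*Proof.* By Lemma 5.1, shrinking occurs only when $\delta_k^2\ge\rho(\varepsilon)$, which proves the first claim. The same lemma and the monotonicity of $\bar d^{(k)}$ give $\delta_k^2\ge\gamma^2\rho(\bar d^{(k)})$ by induction.

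A successful epoch with $d<\bar d^{(k)}\le2d$ therefore gains at least $\eta\gamma^2\rho(d)$. There are at most $2d/(\eta\gamma^2\rho(d))$ such epochs. Moreover,

$$\frac d{\rho_{\rm c}(d)}\le\frac{(2C_0\tilde LR)^2}d+L+2C_0nMR,\qquad \frac d{\rho_{\rm sc}(d)}\le\frac{(2C_0\tilde L)^2}\mu+C_0nM\sqrt{\frac{2d}\mu}.$$

Sum over the values $d=2^i\varepsilon<\bar d^{(0)}$ with $i\ge0$, and apply Remark 1. ∎

## 6 Lower Bounds

A *descent rule* is any procedure that transforms the simplex by two operations:

- reflecting a vertex, provided that this strictly decreases its value;
- shrinking towards a best vertex, by any factor in $(0,1)$.

The rule may be randomized and may know $f$ completely. Algorithm 1 is a descent rule. So is RSSM, which reflects the worst vertex if this gives a sufficient decrease and shrinks otherwise.

### 6.1 Distance Covered by a Simplex

**Lemma 6.1 (Maximum Distance).** Suppose that a regular simplex of radius at most $\hat\delta$ has the vertex $\mathbf x_1$. After $k$ reflections and any number of shrinking steps, the simplex lies within distance $\hat\delta(9+8k/n^{3/2})$ of that point.

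*Proof.* A shrinking step moves the centroid by exactly the decrease of the radius. These steps contribute at most $\hat\delta$ in total.

The $l$-th reflection moves the centroid by $-t\delta_l\mathbf w_l$, where $\mathbf w_l$ is the normal used and the radii $\delta_l$ are nonincreasing. The normals do not depend on the shrinking steps. By Lemma 2.2, every partial sum of $\sum_l t\mathbf w_l$ therefore has norm at most $8\lceil k/N\rceil/\sqrt n$. Summation by parts bounds the contribution of all reflections by

$$8\hat\delta\lceil k/N\rceil/\sqrt n\le\hat\delta(6+8k/n^{3/2}).$$

Adding the initial and the final radius proves the claim. ∎

### 6.2 Worst-Case Complexity (III)

**Theorem 6.2 (Lower Bounds).** Fix a regular initial simplex, a distance $R_0>0$, and $L,\mu>0$ with $\kappa=L/\mu\ge600$. In each case below there is an $L$-smooth, $\mu$-strongly convex function with the following property. As long as at most $K$ reflections have been accepted, every point $\mathbf x$ of the simplex satisfies

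$$f(\mathbf x)-f^\star\ge\mu R_0^2/8,\qquad\|\nabla f(\mathbf x)\|\ge\mu R_0/2.$$

- **(a)** For every descent rule, with $f$ quadratic: $K=\kappa n^{3/2}/64$.
- **(b)** For RSSM with any parameters, with $f$ quadratic: $K=\kappa n^{5/2}/256$.
- **(c)** For every descent rule, with $f$ piecewise quadratic: $K=\kappa n^{5/2}/960$.

*Proof.* In each case we choose a unit vector $\mathbf v$ with $\langle\mathbf x_i-\mathbf x_1,\mathbf v\rangle\le0$ for all $i$. We put $\mathbf x^\star=\mathbf x_1+R_0\mathbf v$ and

$$f(\mathbf x)=\tfrac\mu2\|\mathbf x-\mathbf x^\star\|^2+P(\mathbf x).$$

Here $P\ge0$ is convex, is $(L-\mu)$-smooth, and vanishes on the line through $\mathbf x_1$ and $\mathbf x^\star$. Thus $\mathbf x^\star$ is the minimizer. Until the first reflection, $\mathbf x_1$ is the unique best vertex. The simplex can only shrink towards it, and stays at distance at least $R_0$ from $\mathbf x^\star$.

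We will show that the first reflection requires $\delta\le\hat\delta$, where

$$\text{(a) }\ \hat\delta=\frac{2R_0}\kappa,\qquad\text{(b) }\ \hat\delta=\frac{8R_0}{\kappa n},\qquad\text{(c) }\ \hat\delta=\frac{30R_0}{\kappa n}.$$

In each case $\hat\delta\le R_0/36$ and $K=n^{3/2}R_0/(32\hat\delta)$. Lemma 6.1 then keeps the simplex at distance at least $R_0/2$ from $\mathbf x^\star$, and strong convexity gives the claim.

(a) Take $\mathbf v=\mathbf u_1$, and let $P$ be $(L-\mu)/2$ times the squared distance to the line. Reflecting $\mathbf x_1$ increases its value. For $i\ge2$, the facet opposite $\mathbf x_i$ contains $\mathbf x_1$. Reflecting $\mathbf x_i$ therefore decreases the first term of $f$ by

$$(2+t)\delta\mu\langle\mathbf x_1-\mathbf x^\star,\mathbf u_i\rangle=(2+t)\delta\mu R_0/n. \tag{16}$$

Let $\tilde{\mathbf u}_i=\mathbf u_i+\mathbf v/n$ be the component of $\mathbf u_i$ orthogonal to $\mathbf v$. The offset of the vertex from the line changes from $\delta\tilde{\mathbf u}_i$ to $-(1+t)\delta\tilde{\mathbf u}_i$. Hence $P$ increases by $(2+t)(L-\mu)(1-n^{-2})\delta^2/n$. A decrease of $f$ requires

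$$\delta<\frac{R_0}{(\kappa-1)(1-n^{-2})}\le\frac{2R_0}\kappa.$$

(b) Let $\bar{\mathbf x}$ and $r\le\delta$ be the centroid and the radius of the facet opposite $\mathbf x_N$. Take $\mathbf v=(\mathbf x_1-\bar{\mathbf x})/r$ and $P(\mathbf x)=\frac{L-\mu}2\langle\mathbf x-\mathbf x_1,\mathbf u_N\rangle^2$. The function $f$ is symmetric about the hyperplane of this facet. Thus $f(\mathbf x_N^r)=f(\mathbf x_N)$, and RSSM shrinks whenever $\mathbf x_N$ is the unique worst vertex. For $2\le i\le n$,

$$2f(\mathbf x_N)-2f(\mathbf x_i)=L\Big(1+\frac1n\Big)^2\delta^2-\mu\Big(r^2+\frac{2r(R_0+r)}{n-1}\Big)\ge(L-3\mu)\delta^2-\frac{4\mu R_0\delta}n.$$

This is positive when $\delta>8R_0/(\kappa n)$.

(c) Take $\mathbf v$ and $\tilde{\mathbf u}_i$ as in (a), and let

$$P(\mathbf x)=\frac L4\sum_{l\ge2}\big(\langle\mathbf x-\mathbf x_1,\tilde{\mathbf u}_l\rangle^-\big)^2.$$

By (1), $P$ is $3L/4$-smooth. Again, reflecting $\mathbf x_1$ increases its value. For distinct $i,l\ge2$ we have $\langle\tilde{\mathbf u}_i,\tilde{\mathbf u}_l\rangle=-(n+1)/n^2$. Hence

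$$P(\mathbf x_i)=\frac{L\delta^2}4\,\frac{(n-1)(n+1)^2}{n^4}\le\frac{9L\delta^2}{64},\qquad P(\mathbf x_i^r)\ge\frac{L\delta^2}4(1+t)^2(1-n^{-2})^2\ge\frac{L\delta^2}4.$$

So $P$ increases by at least $L\delta^2/10$, while (16) is at most $3\delta\mu R_0/n$. A decrease of $f$ requires $\delta<30R_0/(\kappa n)$. ∎

To compare with the upper bounds, take $\delta_0=R_0/\sqrt\kappa$. Smoothness at $\mathbf x_1$ gives $\bar d^{(0)}\le3\mu R_0^2$. Hence $\Delta\le4\mu R_0^2$, and Assumption 3 holds with $R=3R_0$. For the gradient tolerance $\varepsilon=\mu R_0/4$ we have $\kappa\ge L\Delta/(64\varepsilon^2)$. For the value tolerance $\varepsilon=\mu R_0^2/16$ we have $\kappa=LR^2/(144\varepsilon)$.

Part (a) thus gives the lower bounds

$$\Omega\big(n^{3/2}L\Delta/\varepsilon^2\big),\qquad\Omega\big(n^{3/2}LR^2/\varepsilon\big),\qquad\Omega\big(n^{3/2}L/\mu\big).$$

They match the leading terms of Theorems 4.7 and 5.2 in setting (B), and up to $\log n$ in setting (A). Part (c) matches them in setting (C). In the strongly convex case, the match is for reducing the gap by a constant factor.

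**Remark 4.** Part (b) is incompatible with the bounds $\mathcal O(n^2/\varepsilon)$ and $\mathcal O(n^2\log(1/\varepsilon))$ stated in [8] for the sufficient decrease parameter $\beta=1/2$. The discrepancy comes from a sign in [8, Lemma 5.3]. The inequalities in its proof give the constant $(\beta+\frac12)n+\frac{\sqrt n+1}2$, rather than $(\beta-\frac12)n+\frac{\sqrt n-1}2$. With this correction, the arguments there give the factor $n^3$.

## 7 Conclusion

The choice of the reflected vertex changes the complexity of regular simplicial search. On quadratics, insisting on the worst vertex costs at least $n^{5/2}$ in the worst case, while trying all vertices in turn costs $n^{3/2}$ up to a logarithm. The latter bound extends to functions with Lipschitz Hessian, and no descent rule has a smaller exponent.

Our absolute constants are large, and we have not tried to optimize them. We do not know whether the factor $\log n$ is necessary for deterministic orders. The lower bounds do not cover methods that expand or reorient the simplex.

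## Appendix: Calculation of the Sweep Error

We prove Lemma 4.4.

### A.1 Setup

Number the labels in the order of their trials. Let $\mathbf c$ and $\mathbf u_i$ refer to the start of the sweep. Put $\sigma_i=1$ if trial $i$ is accepted and $\sigma_i=0$ otherwise, and let $\mathbf p_i=\sum_{l\le i}\sigma_l\mathbf w_l$.

By (2), the centroid at trial $i$ is $\mathbf c-t\delta\mathbf p_{i-1}$, and $\mathbf w_i=\mathbf u_i+t\mathbf p_{i-1}$. Lemma 2.2 gives $\|t\mathbf p_{i-1}\|\le8/\sqrt n$. Hence

$$\mathbf q_i:=\nabla f(\mathbf c-t\delta\mathbf p_{i-1})-\nabla f(\mathbf c)\qquad\text{satisfies}\qquad\|\mathbf q_i\|\le B:=8L\delta/\sqrt n.$$

By Lemma 2.1, $e_i=\langle\mathbf q_i,\mathbf w_i\rangle+r_i$. Since $N\le3n/2$,

$$\|e\|_1\le D+96L\delta+\sum_i|r_i|,\qquad D:=\sum_i|\langle\mathbf q_i,\mathbf u_i\rangle|.$$

In setting (C), the estimates $D\le NB$ and $|r_i|\le2L\delta$ give (13). Under Assumption 2 we have $\sum_i|r_i|\le2L\delta+nM\delta^2$, so it remains to bound $D$.

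### A.2 Arbitrary Order

Let $H=\nabla^2f(\mathbf c)$, so that $\|H\|\le L$ and $\|\mathbf q_i+t\delta H\mathbf p_{i-1}\|\le32M\delta^2/n$. The recursion $\mathbf p_i=(1+t\sigma_i)\mathbf p_{i-1}+\sigma_i\mathbf u_i$ has the solution

$$\mathbf p_i=\pi_i\sum_{l\le i}\alpha_l\mathbf u_l,\qquad\pi_i=\prod_{l\le i}(1+t\sigma_l)\in[1,8],\qquad\alpha_l=\sigma_l/\pi_l\in[0,1].$$

For suitable signs $\tau_i$, it follows that

$$D\le8t\delta\sum_{l<i}\alpha_l\tau_i\langle H\mathbf u_l,\mathbf u_i\rangle+48M\delta^2.$$

Group the pairs $l<i$ by the highest binary digit in which $l-1$ and $i-1$ differ. There are $\lceil\log_2N\rceil$ groups. Each group is a union of rectangles $I\times J$ whose index sets are all pairwise disjoint. By (1), one rectangle contributes at most

$$L\Big\|\sum_{l\in I}\alpha_l\mathbf u_l\Big\|\,\Big\|\sum_{i\in J}\tau_i\mathbf u_i\Big\|\le L\frac Nn\sqrt{|I||J|}\le L(|I|+|J|).$$

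Each group therefore contributes at most $LN$. We conclude that $D\le24L\delta\lceil\log_2N\rceil+48M\delta^2$, which proves (13) in setting (A).

### A.3 Random Order

Put $X_i=|\langle\mathbf q_i,\mathbf u_i\rangle|/B\in[0,1]$. Given the earlier trials, $\mathbf q_i$ is determined, and the next vertex is uniform among the $N-i+1$ untried ones. By (1) and the Cauchy–Schwarz inequality,

$$\mathbb E[X_i\mid\text{past}]\le\sqrt{\frac N{n(N-i+1)}}.$$

These bounds sum to at most $2N/\sqrt n\le3\sqrt n$. Since $\exp(x)\le1+2x$ on $[0,1]$, successive conditioning gives $\mathbb E\exp(\sum_iX_i)\le\exp(6\sqrt n)$. By Markov's inequality, $D\le7\sqrt nB=56L\delta$ with probability at least $1-\exp(-\sqrt n)$. This proves the claim in setting (B). ∎
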